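\documentclass[aps,onecolumn,amsmath,a4paper]{revtex4}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\nb}{\bar n}
\newcommand{\ND}{N_{\scriptscriptstyle\rm D}}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A size-diversity threshold for the coexistence of ranked strategies\\ in transient compartments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when cycles of isolation and coalescence can keep many strategies in a population.
The strategies are strictly ranked: the least cooperative founder takes over its compartment and alone fixes its final size.
The number of founders has a fixed law with generating function $g$, finite third moment and positive weight on sizes one and two.
When the Schwarzian derivative of $g$ has constant sign, that sign separates exclusion from stable coexistence, for any number of strategies.
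If it is negative, as for Poisson seeding, then from almost every initial state one strategy nearly fills the pool in all but $O(\ln T)$ of the first $T$ cycles.
If it is positive, there is exactly one uninvadable state.
This state is stable for generic yields, and holds arbitrarily many strategies when the yields are finely graded over a sufficient range.
Under the stronger condition $g'g'''\geq 2g''^2$, met by power laws with exponent at least one and an exponential cutoff, it attracts every state in which all strategies are present.
The geometric law is the exact borderline.
Finally, for a large enough benefit-to-cost ratio and suitable yields, adding one unconditional defector lets any number of cooperative strategies coexist under Poisson seeding.
\end{abstract}

\maketitle

\section{Introduction}

Many populations are repeatedly broken into small groups, which grow in isolation and are then mixed again.
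Since the haystack and trait-group models~\cite{Smith64,Wilson75}, such cycles have been known to protect cooperators that lose inside every mixed group.
The effect has been observed in microbes and in RNA replicators~\cite{Chuang09,Matsumura16} and analyzed in several models~\cite{Cremer12,Blokhuis18,Geyrhofer20}.
Variation in group size is also known to alter the outcome of two-strategy games~\cite{Pena12}.

Arenzon and Peliti~\cite{AP} reduced the cycle to a one-dimensional map for a cooperator and a defector.
They found a coexistence phase for Poisson-distributed compartment sizes, and none for equal sizes.
They concluded that size diversity matters, and suggested that the cycle could preserve diversity among species or strategies in general.
This raises two questions that a two-strategy model cannot answer.
How many strategies can the cycle maintain?
How diverse must the sizes be?

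Related questions have been studied in other settings.
Competition--colonization models support many ranked species~\cite{Tilman94,Kinzig99,Miller24}; see Ref.~\cite{Aguirre26} for recent extensions.
Their classical stability theory rests on a triangular structure that is absent here, because every strategy dilutes all the others in the pool.
Safe-site models of seed size~\cite{Geritz99} have the same local rule as ours, but the mean number of founders changes with the population.
Variation among patches can permit coexistence~\cite{Ives85,Yu01}, and it stabilizes host--parasitoid dynamics when the coefficient of variation of risk exceeds one~\cite{May78,Hassell91}.
The closest payoffs are those of sellers in the Burdett--Judd market~\cite{Burdett83}.
There the equilibrium with dispersed prices is often unstable under continuous-time learning, and its stability depends on how many prices the buyers sample~\cite{Hopkins02,Lahkar11,Cason21}.

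We treat an arbitrary number of cooperation levels, extending the rule that Ref.~\cite{AP} uses for compartments without unconditional defectors.
The quantity that measures size diversity turns out to be the Schwarzian derivative $S$ of the generating function of the sizes.
Under the mild conditions~(\ref{eq.assume}) below, $S<0$ forces exclusion from almost every initial state, whatever the yields (Theorem~\ref{th.exclusion}).
For $S>0$, every mixed fixed point is stable against changes in the frequencies of its members (Theorem~\ref{th.local}), and exactly one state is uninvadable.
Under a stronger inequality on the size law, that state attracts all interior orbits (Theorem~\ref{th.global}).
For $S>0$ and yields finely graded over a sufficient range, arbitrarily many strategies are maintained (Theorem~\ref{th.many}).
To our knowledge, neither this criterion nor the global results were known for any of the models above.
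For gamma-distributed compartment volumes, our threshold coincides with the one found by May for a host and its parasitoid~\cite{May78}.

Poisson sizes fall on the side of exclusion.
The coexistence in Ref.~\cite{AP} therefore needs a second ingredient of that model: the yield of its defector depends on the founding group.
We show that, in a suitable range of parameters, this defector can support any number of cooperative strategies (Theorem~\ref{th.defector}).
The next section defines the model, and the following ones give the results and their proofs.

\section{Transient Compartments with Many Strategies}

\subsubsection{The graded Prisoner's Dilemma}

There are $k\geq2$ strategies, with investments $a_1>\dots>a_k>0$.
An agent of strategy $i$ pays $ca_i$ and gives $ba_i$ to its partner, where $b>c>0$.
The infinite pool is described by a point $x=(x_1,\dots,x_k)$ of the probability simplex.
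Strategy $i$ is \emph{present} if $x_i>0$, and $x$ is \emph{interior} if all strategies are present.
We write
\[
u_0=0,\qquad u_i=x_1+\dots+x_i .
\]
Each compartment receives $n\geq1$ founders with probability $p_n$, drawn independently from the pool.
Let $g(u)=\sum_np_nu^n$ and $\nb=g'(1)$.
Throughout the paper we assume
\begin{equation}
p_1>0,\qquad p_2>0,\qquad \sum_n n^3p_n<\infty .
\label{eq.assume}
\end{equation}
Thus $g\in C^3[0,1]$, with $p_1\leq g'\leq\nb$ and $g''\geq2p_2$.

\subsubsection{Agent-level dynamics: takeover and yield}

In a well-mixed compartment with mean investment $\bar a$, strategy $i$ earns $b\bar a-ca_i$.
The replicator equation for the local fractions gives $\D\ln(\rho_j/\rho_i)/\D t=c(a_i-a_j)$.
The founder strategy with the largest index therefore takes over.

The mean payoff $(b-c)\bar a$ stays bounded away from zero, so growth ends only at a ceiling.
In Ref.~\cite{AP} a compartment of cooperators reaches the same ceiling for any number of founders.
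We keep this rule and let the ceiling depend on the surviving strategy: a compartment won by $i$ ends with $N_i$ agents.
We call $N_i$ the \emph{yield}.
The social dilemma corresponds to $N_1>\dots>N_k$, but arbitrary positive yields are allowed unless stated otherwise.

\subsubsection{Group-level dynamics: the cycle map}

Strategy $i$ wins a fraction $g(u_i)-g(u_{i-1})$ of the compartments.
Define
\[
D(u,v)=\frac{g(v)-g(u)}{v-u},\qquad D(u,u)=g'(u),\qquad D_i=D(u_{i-1},u_i).
\]
Since $D(u,v)$ is the mean of $g'$ over $[u,v]$, it is of class $C^2$ and lies in $[p_1,\nb]$.
After coalescence the pool is $x'=F(x)$, where
\begin{equation}
x_i'=\frac{N_i\,[g(u_i)-g(u_{i-1})]}{Z}=x_i\,\frac{N_iD_i}{Z},
\qquad Z=\sum_jx_jN_jD_j .
\label{eq.map}
\end{equation}
Here $Z$ is the mean yield.
The map $F$ is the substitution $u_i\mapsto g(u_i)$ followed by a reweighting with the yields.
It is a homeomorphism of the simplex and a diffeomorphism of its interior.
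Each face is invariant and carries the same model with the absent strategies deleted.

A state is fixed if $N_iD_i=Z$ for all present strategies.
It is \emph{uninvadable} if $N_iD_i\leq Z$ for all $i$, and it is then also fixed.

\section{Results}

\subsection{Measuring size diversity}

Put $h=\ln g'$.
The Schwarzian derivative of $g$ is
\begin{equation}
S=h''-\tfrac12h'^2=h'^2\left(\omega-\tfrac32\right),
\qquad \omega=\frac{g'g'''}{g''^2}.
\label{eq.S}
\end{equation}
Conditions such as $S>0$ or $\omega\geq2$ are always meant on all of $[0,1]$.
If $m$ is the number of companions of a randomly chosen founder, then $\omega(1)=\langle m(m-1)\rangle/\langle m\rangle^2$.
For $0<u<1$, $\omega(u)$ is the same ratio with the law of $m$ reweighted by $u^m$.
Large $\omega$ thus means diverse sizes.
Table~\ref{tab} classifies the usual laws.

\begin{table}[htb]
\begin{tabular}{l|c|c|c|c}
Size law, conditioned on $n\geq1$ & $S<0$ & $S\equiv0$ & $S>0$ & $\omega\geq2$\\
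\hline
Poisson or binomial & always & & & \\
Negative binomial with shape $\nu$ & $\nu>1$ & $\nu=1$ (geometric) & $\nu<1$ & $\nu=0$ (logarithmic)\\
$p_n\propto n^{-\tau}q^n$, with $0<q<1$, $\tau\geq0$ & & $\tau=0$ & $\tau>0$ & $\tau\geq1$\\
Poisson loading of random volumes & log-concave & exponential & log-convex &
\end{tabular}
\caption{Sufficient conditions for each regime.
The last row refers to the density of the volumes, assumed to have a finite third moment.
Its log-concave and log-convex entries exclude the exponential density.}
\label{tab}
\end{table}

The first two rows follow by differentiation.
The Poisson law has $\omega=1$, and the binomial law with $m\geq2$ trials has $\omega=(m-2)/(m-1)$.
The negative binomial law has $g'\propto(1-qu)^{-\nu-1}$ and $\omega=(\nu+2)/(\nu+1)$.

For the third row let $\tau>0$ and use $n^{-\tau}=\Gamma(\tau)^{-1}\int_0^\infty\E^{-ny}y^{\tau-1}\D y$.
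This gives $p_n=\int t^n\,\D\Pi(t)$ for a positive measure $\Pi$ on $(0,q]$ that is not a point mass.
With $\theta=t/(1-tu)$ we have $g^{(j)}=j!\int\theta^j(1-tu)^{-1}\D\Pi$ for $j\geq1$.
The Cauchy--Schwarz inequality then gives $\omega>3/2$.
For $\tau\geq1$ the sequence $np_n$ has such a representation too, with a point mass allowed.
For that measure $(g',g'',g''')=\int(\theta,\theta^2,2\theta^3)\,\D\Pi$, so $\omega\geq2$.

In the last row, $n$ is Poisson with a random mean $y$ of density $\varrho$.
For $j\geq 1$, $g^{(j)}(u)$ is a fixed multiple of the $j$th moment of $\E^{-(1-u)y}\varrho(y)$.
Subtract from this function the exponential $C\E^{-\theta y}$ that has the same first and second moments, and call the difference $\chi$.
The moments of an exponential give $\omega=3/2$, so $S(u)$ has the sign of $\int y^3\chi$.
If $\varrho$ is log-concave and not exponential, then $\chi$ is positive on an interval with endpoints $y_1<y_2$ and nonpositive elsewhere.
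Moreover $y_2<\infty$, because $\int y(y-y_1)\chi=0$.
Hence
\[
\int y^3\chi=\int y(y-y_1)(y-y_2)\chi<0 .
\]
For log-convex $\varrho$ the same argument applies to $-\chi$.

The link between the sign of $S$ and the distortion of intervals is classical in one-dimensional dynamics~\cite{Singer78,deMelo93}.
We need the following form of it.
For $0\leq u<v\leq1$, write $d=v-u$ and
\begin{equation}
A=\frac{g'(v)}{D(u,v)},\quad B=\frac{g'(u)}{D(u,v)},\quad \kappa=\sqrt{AB},\quad
P=\frac{1-B}{d}-\frac{h'(u)}2,\quad R=\frac{h'(v)}2-\frac{A-1}{d}.
\label{eq.AB}
\end{equation}
Note that $A>1>B>0$.
We set $\kappa=1$ when $u=v$.

\begin{lemma}\label{lem}
If $S>0$ or $S<0$, then $\kappa-1$, $P$ and $R$ have the sign of $S$, and
\begin{equation}
d^2PR>(\kappa-1)^2 .
\label{eq.det}
\end{equation}
In both cases $|\ln\kappa|$ and $|\kappa^2-1|$ are at least $c_0d^2$, where $c_0>0$ depends only on $g$.
If $S\equiv0$, then $\kappa=1$ and $P=R=0$.
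\end{lemma}

\begin{proof}
Let $w=(g')^{-1/2}$.
Both $w$ and $wg$ solve $y''=-Sy/2$.
So do the functions
\[
\varphi(t)=w(u)w(t)[g(t)-g(u)],\qquad \psi(t)=w(v)w(t)[g(v)-g(t)],
\]
which are positive on $(u,v)$.
Their boundary values are
\[
\varphi(u)=\psi(v)=0,\quad \varphi'(u)=-\psi'(v)=1,\quad \varphi(v)=\psi(u)=\frac d\kappa,\quad
\varphi'(v)=\frac{1-dR}{\kappa},\quad \psi'(u)=\frac{dP-1}{\kappa}.
\]
Using the differential equation and integrating by parts, we get
\begin{equation}
\int_u^v\frac{S(t)}2
\begin{pmatrix}(t-u)\varphi&(t-u)\psi\\(v-t)\varphi&(v-t)\psi\end{pmatrix}\D t
=\frac d\kappa\begin{pmatrix}dR&\kappa-1\\ \kappa-1&dP\end{pmatrix}.
\label{eq.matrix}
\end{equation}
This gives the signs and the case $S\equiv0$.
The determinant of the left side equals
\[
\frac d4\iint_{u<s<t<v}S(s)S(t)\,(t-s)\,[\varphi(t)\psi(s)-\varphi(s)\psi(t)]\,\D s\,\D t .
\]
It is positive because $\varphi/\psi$ is strictly increasing, which proves~(\ref{eq.det}).

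Finally, $\varphi(t)\geq(p_1/\nb)(t-u)$.
The lower left entry of~(\ref{eq.matrix}) then gives $|1-1/\kappa|\geq p_1d^2\min|S|/(12\nb)$.
The stated bounds follow, since $p_1/\nb\leq\kappa\leq\nb/p_1$.
\end{proof}

\subsection{Fixed points and their stability}

Mixed fixed points are easy to produce.
Any interior state is fixed for the decreasing yields $N_i\propto1/D_i$, whatever the size law.
The size law decides whether they are stable.

\begin{theorem}\label{th.local}
Take any fixed point with at least two strategies present, and any eigenvalue $\mu$ of the linearization of $F$ within its face.
Then $|\mu|>1$ if $S<0$, $|\mu|=1$ if $S\equiv0$, and $|\mu|<1$ if $S>0$.
\end{theorem}

\begin{proof}
Delete the absent strategies.
Attach the index $i$ to the quantities~(\ref{eq.AB}) for the interval $[u_{i-1},u_i]$, whose length is $x_i$.
An eigenvector is a nonzero complex variation $\xi_i$ of the $u_i$, with $\xi_0=\xi_k=0$.
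Let $z$ be the resulting variation of $\ln Z$.
Since $N_i/Z=1/D_i$, Eq.~(\ref{eq.map}) gives
\[
\mu(\xi_i-\xi_{i-1})=A_i\xi_i-B_i\xi_{i-1}-x_iz .
\]
With $\Delta_i=\xi_i-\xi_{i-1}$ and $\Lambda_i=(1+A_i)\xi_i-(1+B_i)\xi_{i-1}$, this reads
\begin{equation}
x_iz=\Lambda_i-(1+\mu)\Delta_i .
\label{eq.eigen}
\end{equation}
If $\mu=-1$, induction shows that each $\xi_i$ with $i\geq1$ is a positive multiple of $z$.
Then $\xi_k=0$ forces $\xi=0$.
Hence $\mu\neq-1$, and we may define
\[
\theta=\frac2{1+\mu},\qquad Q_i=\frac{h'(u_i)}2|\xi_i|^2-\re\bigl(\theta z\,\overline{\xi_i}\bigr).
\]
Note that $Q_0=Q_k=0$ and $1-\re\theta=(|\mu|^2-1)/|1+\mu|^2$.

Multiply~(\ref{eq.eigen}) by $\theta\overline{\Lambda_i}$ and take real parts.
Since $\Lambda_i-\Delta_i=A_i\xi_i-B_i\xi_{i-1}$,
\begin{align*}
x_i\re\bigl(\theta z\overline{\Lambda_i}\bigr)
&=(\re\theta-1)|\Lambda_i|^2+|\Lambda_i-\Delta_i|^2-|\Delta_i|^2\\
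&=(\re\theta-1)|\Lambda_i|^2+(A_i^2-1)|\xi_i|^2-(1-B_i^2)|\xi_{i-1}|^2
-2(\kappa_i^2-1)\re\bigl(\xi_{i-1}\overline{\xi_i}\bigr).
\end{align*}
Substituting in the definition of $Q_i$ gives the identity
\begin{equation}
(1+A_i)Q_i-(1+B_i)Q_{i-1}=\frac{|\mu|^2-1}{|1+\mu|^2}\,\frac{|\Lambda_i|^2}{x_i}+\mathcal E_i,
\label{eq.key}
\end{equation}
where
\[
\mathcal E_i=(1+A_i)R_i|\xi_i|^2+(1+B_i)P_i|\xi_{i-1}|^2
+\frac{2(\kappa_i^2-1)}{x_i}\re\bigl(\xi_{i-1}\overline{\xi_i}\bigr).
\]
We have $(1+A_i)(1+B_i)\geq(1+\kappa_i)^2$.
By Lemma~\ref{lem}, the form $\mathcal E_i$ in $(\xi_{i-1},\xi_i)$ is therefore positive definite if $S>0$, negative definite if $S<0$, and zero if $S\equiv0$.

Suppose that $S>0$ and $|\mu|\geq1$.
The right side of~(\ref{eq.key}) is nonnegative for all $i$ and positive for some $i$.
Starting from $Q_0=0$ we obtain $Q_k>0$, a contradiction.
If $S<0$ and $|\mu|\leq1$, we obtain $Q_k<0$ in the same way.
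If $S\equiv0$ and $|\mu|\neq1$, then $Q_k=0$ requires all $\Lambda_i=0$, and so $\xi=0$.
\end{proof}

\subsection{Exclusion below the threshold}

Unstable fixed points leave room for coexistence on cycles or chaotic attractors.
For $S<0$ these are ruled out as well.
We measure the diversity of the pool by the probability that two random agents differ,
\[
G(x)=1-\sum_ix_i^2\;\geq\;1-\max_ix_i .
\]

\begin{theorem}\label{th.exclusion}
Let $S<0$.
There is a constant $C$, depending only on $g$, such that for every $k$, all yields and Lebesgue-almost every $x(0)$,
\begin{equation}
\sum_{t<T}G(x(t))\leq Ck\ln T\qquad\text{for all large }T.
\label{eq.log}
\end{equation}
This remains true if the yields and the ranking change between cycles according to a prescribed sequence, provided the ratios of yields stay bounded.

For constant yields and ranking, if no pure state is uninvadable, then along every interior orbit the sum is eventually at least a positive multiple of $\ln T$.
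\end{theorem}

For any $\eta>0$, almost every orbit thus has a strategy with frequency above $1-\eta$ in all but $O(\ln T)$ of the first $T$ cycles.
The proof compares expansion of volume in logarithmic coordinates with the polynomial volume available to orbits.
Cheung and Piliouras used this comparison for learning in zero-sum games~\cite{Cheung20}, building on Ref.~\cite{Eshel83}.
Here it is combined with an exact formula for the Jacobian.

\begin{proof}
Use the coordinates $y_i=\ln(x_i/x_k)$ for $i<k$.
Their Lebesgue measure is $\D u_1\cdots\D u_{k-1}/(x_1\cdots x_k)$, and it is unchanged by relabeling the strategies.
Reweighting by the yields is a translation in $y$.
The Jacobian of $F$ is therefore that of the substitution $u_i\mapsto g(u_i)$, namely
\[
J(x)=\prod_{i=1}^{k-1}g'(u_i)\Big/\prod_{i=1}^kD_i .
\]
For $s<t$, direct differentiation gives
\[
K(s,t):=\partial_s\partial_t\ln D(s,t)=\frac{\kappa(s,t)^2-1}{(t-s)^2}.
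\]
The integral of $K$ over the rectangle $[0,u_{i-1}]\times[u_{i-1},u_i]$ is
\[
\ln D_i-\ln g'(u_{i-1})-\ln D(0,u_i)+\ln D(0,u_{i-1}).
\]
Sum over $i=2,\dots,k$, using $D(0,u_1)=D_1$ and $D(0,1)=1$.
The rectangles have total area $G/2$, so Lemma~\ref{lem} gives
\begin{equation}
\ln J(x)=-\sum_{i=2}^k\int_0^{u_{i-1}}\!\D s\int_{u_{i-1}}^{u_i}\!\D t\;K(s,t)\;\geq\;\frac{c_0}2\,G(x).
\label{eq.jac}
\end{equation}

In one cycle each $y_i$ changes by at most a constant $C_0$, because the $D_i$ lie in $[p_1,\nb]$ and the yield ratios are bounded.
The evolution over $T$ cycles is injective.
For a unit cube $\Omega$ of initial values of $y$, the change of variables formula gives
\[
\int_\Omega\exp\Bigl[\frac{c_0}2\sum_{t<T}G(x(t))\Bigr]\D y\leq(1+2C_0T)^{k-1}.
\]
The subset of $\Omega$ on which the integrand exceeds $T^{k+1}$ has measure $O(T^{-2})$.
The Borel--Cantelli lemma, applied to countably many cubes, proves~(\ref{eq.log}) with $C=3/c_0$.
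No step required the yields or the ranking to be constant.

For the lower bound, let $V_j=\{x:x_j>1-\eta\}$.
By continuity we can choose $\eta\in(0,1/2)$ and $\sigma>0$ with two properties.
First, $F(V_j)$ meets no $V_l$ with $l\neq j$.
Second, some strategy $i(j)$ is multiplied by at least $\E^\sigma$ in every cycle that starts in $V_j$.
Along an interior orbit all frequencies obey $x_i(t)\geq\E^{-C_1(t+1)}$ for some $C_1$.
If the orbit stays in $\bigcup_jV_j$ from time $t$ to time $t'$, it stays in a single $V_j$, and so $\sigma(t'-t)\leq C_1(t+1)$.
Hence there is $C_2>1$ such that every interval $[t,C_2t]$ with $t\geq1$ contains a time at which $G\geq\eta$.
\end{proof}

\subsection{Global stability above the threshold}

\begin{theorem}\label{th.global}
Let $S>0$.
For every $k$ and all yields there is exactly one uninvadable state $x^*$.
For Lebesgue-almost all yields it is locally asymptotically stable in the whole simplex.
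If moreover $\omega\geq2$, then for all yields every interior orbit converges to $x^*$.
\end{theorem}

\begin{proof}
\emph{Existence and uniqueness.}
Uninvadable states are the Nash equilibria for the continuous payoffs $N_iD_i(x)$, so one exists by Kakutani's theorem.

Let $x$ and $\tilde x$ both be uninvadable, with $\zeta=\ln(\tilde Z/Z)\geq0$.
Delete the strategies absent from both, and put $e_i=h(\tilde u_i)-h(u_i)$, so that $e_0=e_k=0$.
Regard $\ln D(u,v)$ as a function of $h(u)$ and $h(v)$.
For $u<v$, Lemma~\ref{lem} shows that its two partial derivatives satisfy
\[
\frac{1-B}{(v-u)h'(u)}>\frac12,\qquad 0<\frac{A-1}{(v-u)h'(v)}<\frac12 .
\]
By the mean value theorem,
\[
\ln(\tilde D_i/D_i)=\beta_ie_{i-1}+\alpha_ie_i,\qquad 0<\alpha_i<\tfrac12<\beta_i .
\]
The left side is at most $\zeta$ if $x_i>0$, and at least $\zeta$ if $\tilde x_i>0$.
With $m_i=(\zeta-\alpha_ie_i)/\beta_i$, there are three cases:
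\[
e_{i-1}=m_i\ \text{ if }x_i,\tilde x_i>0;\qquad
e_i<e_{i-1}\leq m_i\ \text{ if }\tilde x_i=0;\qquad
m_i\leq e_{i-1}<e_i\ \text{ if }x_i=0 .
\]
If $\zeta>0$, then $e_i\in[0,2\zeta]$ implies $m_i\in(0,2\zeta)$, and hence $e_{i-1}\in(0,2\zeta)$.
Descending from $e_k=0$ gives $e_0>0$, which is false.
So $\zeta=0$.
Now $e_i=0$ implies $m_i=0$, which leaves only the first case and gives $e_{i-1}=0$.
Thus $x=\tilde x$.

\emph{Local stability.}
The linearization at $x^*$ is block triangular.
Its eigenvalues are those within the face, covered by Theorem~\ref{th.local}, and the numbers $N_iD_i/Z\in(0,1]$ for absent $i$.
By uniqueness applied to a face, a fixed point with support $I$ is determined by the yields $(N_j)_{j\in I}$.
For $i\notin I$, the equality $N_iD_i=Z$ then singles out one value of $N_i$.
There are finitely many pairs $(I,i)$, so outside a null set of yields all eigenvalues have modulus less than one.

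\emph{A monotonicity inequality.}
Assume from now on that $\omega\geq2$.
We describe a state by the fractions of compartments won, $X_i=U_i-U_{i-1}$ with $U_i=g(u_i)$.
Let $\gamma=g^{-1}$ and $f=\ln\gamma'$.
Then
\[
f''(g(u))=-(\omega-2)\,h'^2/g'^2\leq0 .
\]
The logarithmic payoffs are continuous on the simplex, and for $X_i>0$ they equal
\[
\Phi_i(X):=\ln(N_iD_i)=\ln N_i-\ln\frac{\gamma(U_i)-\gamma(U_{i-1})}{X_i}.
\]
We claim that
\begin{equation}
\sum_i(Y_i-\tilde Y_i)\,[\Phi_i(Y)-\Phi_i(\tilde Y)]<0\qquad\text{for all states }Y\neq\tilde Y .
\label{eq.mono}
\end{equation}
Delete the strategies absent from both states.
Put $\Delta_i=Y_i-\tilde Y_i$ and $\xi_i=\Delta_1+\dots+\Delta_i$, so that $\xi_0=\xi_k=0$.
Let $X$ lie on the open segment between the two states, and denote by a dot the derivative in the direction $\Delta$.
It suffices to show that $\sum_i\Delta_i\dot\Phi_i<0$.

On $I_i=[U_{i-1},U_i]$ define a probability density and an interpolation,
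\[
\varrho_i(t)=\frac{\gamma'(t)}{\gamma(U_i)-\gamma(U_{i-1})},\qquad
\xi(t)=\xi_{i-1}+\Delta_i\int_{U_{i-1}}^t\varrho_i .
\]
The function $\xi$ is continuous on $[0,1]$ and vanishes at both ends.
Since $\varrho_i'=f'\varrho_i$ and $\xi'=\Delta_i\varrho_i$,
\[
-\dot\Phi_i=\bigl[\varrho_i\xi\bigr]_{U_{i-1}}^{U_i}-\frac{\Delta_i}{X_i}
=\int_{I_i}f'\varrho_i\,\xi+\Delta_i\Bigl(\int_{I_i}\varrho_i^2-\frac1{X_i}\Bigr).
\]
Multiply by $\Delta_i$, sum, and integrate $f'\xi\xi'$ by parts:
\[
-\sum_i\Delta_i\dot\Phi_i=-\frac12\int_0^1f''\xi^2+\sum_i\Delta_i^2\Bigl(\int_{I_i}\varrho_i^2-\frac1{X_i}\Bigr).
\]
The first term is nonnegative.
Each bracket is positive by the Cauchy--Schwarz inequality, because $\gamma''<0$ makes $\varrho_i$ nonconstant.
This proves~(\ref{eq.mono}).

\emph{Convergence.}
Equation~(\ref{eq.map}) says that $x_i'=N_iX_i/Z$, while $X_i'=x_i'D_i(x')$.
Therefore
\[
\ln(X_i'/X_i)=\Phi_i(X')-\ln Z .
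\]
The payoff on the right is evaluated at the \emph{new} state.
In these variables the cycle is an entropic proximal step~\cite{Eckstein93} for a strictly stable game~\cite{Hofbauer09}, and the usual relative entropy argument applies.

Let $X^*$ correspond to $x^*$, and put $V(X)=\sum_iX_i^*\ln(X_i^*/X_i)\geq0$ for interior $X$.
Since $\sum_iX_i'\ln(X_i'/X_i)\geq0$,
\[
V(X)-V(X')\geq\sum_i(X_i^*-X_i')\ln\frac{X_i'}{X_i}=\Psi(X'),
\qquad \Psi(Y):=\sum_i(X_i^*-Y_i)\Phi_i(Y).
\]
For $Y\neq X^*$, inequality~(\ref{eq.mono}) and uninvadability give
\[
\Psi(Y)>\sum_i(X_i^*-Y_i)\Phi_i(X^*)\geq0 .
\]
Along an interior orbit $\sum_{t\geq1}\Psi(X(t))\leq V(X(0))<\infty$, so $\Psi(X(t))\to0$.
As $\Psi$ is continuous on the compact simplex and vanishes only at $X^*$, we conclude that $X(t)\to X^*$.
\end{proof}

\subsection{The number of coexisting strategies}

Put $\ell_i=\ln(N_1/N_i)$, $H(u)=\ln[g'(u)/p_1]$ and $L=H(1)=\ln(\nb/p_1)$.
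We call the yields \emph{$\varepsilon$-graded} if
\[
0<\ell_{i+1}-\ell_i\leq\varepsilon\quad\text{for all }i<k,\qquad\text{and}\qquad \ell_k\geq L .
\]
The spacing need not be regular.
If $\varepsilon<\ln\nb$, every pure state can be invaded: $j+1$ invades $j$, and $1$ invades $k$.
For $S<0$, the sum in~(\ref{eq.log}) is then of order exactly $\ln T$ for almost every orbit.
For $S>0$, such yields sustain many strategies at once, and this does not require $\omega\geq2$.

\begin{theorem}\label{th.many}
Let $S>0$.
There is a constant $C$, depending only on $g$, such that the following hold for all $\varepsilon$-graded yields.

(a) The uninvadable state has $x_i^*\leq\nb\varepsilon/p_2$ for all $i$, so at least $p_2/(\nb\varepsilon)$ strategies are present.
Moreover,
\[
|H(u_i^*)-\min(\ell_i,L)|\leq C\varepsilon,\qquad 0\leq\ln\frac{Z(x^*)}{p_1N_1}\leq C\varepsilon .
\]

(b) For every integer $M\geq1$ there is $\eta>0$, depending on $g$, $M$ and the yields, with the following property.
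Along every interior orbit, the cycles in which at most $M$ strategies have frequency above $\eta$ have upper density at most $CM^2\varepsilon$.
\end{theorem}

The limiting profile in (a) is the equal-profit distribution of Burdett and Judd~\cite{Burdett83}.
The proof of (b) averages invasion rates over invariant measures, as in permanence theory~\cite{Schreiber00}.

\begin{proof}
(a) Drop the stars and put $\zeta=\ln[Z/(p_1N_1)]$.
Uninvadability means $\ln(D_i/p_1)\leq\ell_i+\zeta$, with equality when $i$ is present.
Taking $i=1$ gives $\zeta\geq0$.
Strategy $k$ is absent, since otherwise $L>\ln(D_k/p_1)=\ell_k+\zeta\geq L$.
For a present strategy $i$ we thus have $g'(u_i)\leq D_{i+1}\leq\E^\varepsilon D_i$.
Since $g''\geq2p_2$,
\[
p_2x_i\leq g'(u_i)-D_i\leq(1-\E^{-\varepsilon})\,\nb\leq\nb\varepsilon .
\]
It follows that $H(u_{i-1})$, $\ln(D_i/p_1)$ and $H(u_i)$ differ by $O(\varepsilon)$ for every $i$.

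The first present strategy has $u_{i-1}=0$, which gives $\zeta=O(\varepsilon)$.
Hence $H(u_i)\leq\min(\ell_i,L)+O(\varepsilon)$ for all $i$.
The opposite bound is clear if $u_i=1$.
Otherwise the next present strategy $j>i$ gives $H(u_i)=H(u_{j-1})\geq\ell_j-O(\varepsilon)\geq\ell_i-O(\varepsilon)$.

(b) For an $F$-invariant probability measure $m$, define
\[
r_i(m)=\int\ln\frac{N_iD_i}Z\,\D m,\qquad \mathcal R(m)=\sum_i\pi_ir_i(m).
\]
The weights are $\pi_i=\min(\ell_{i+1},L)-\min(\ell_i,L)$ for $i<k$, and $\pi_k=0$.
They satisfy
\begin{equation}
0\leq\pi_i\leq\varepsilon,\qquad \sum_i\pi_i=L,\qquad
\sum_{i\geq j}\pi_i\geq L-\ell_j,\qquad \sum_i\pi_i\ell_i\leq\frac{L^2}2 .
\label{eq.pi}
\end{equation}

First let $m$ be ergodic.
The set $I$ of present strategies is then almost surely constant.
For $i\in I$, Birkhoff's theorem gives $T^{-1}\ln x_i(T)\to r_i$ almost surely, and Poincar\'e recurrence forces $r_i=0$.

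Let $H_i$, $\delta_i$ and $\zeta$ now denote the $m$-averages of $H(u_i)$, $\ln\kappa(u_{i-1},u_i)$ and $\ln[Z/(p_1N_1)]$.
The increments $q_i=H_i-H_{i-1}$ are nonnegative, vanish outside $I$, and add up to $L$.
By the definition of $\kappa$, and because $D_i\geq g'(u_{i-1})$,
\begin{equation}
r_i=\tfrac12(H_{i-1}+H_i)-\delta_i-\ell_i-\zeta\;\geq\;H_i-q_i-\ell_i-\zeta .
\label{eq.r}
\end{equation}
Inserting the equality in $\sum_iq_ir_i=0$ gives
\[
L\zeta=\frac{L^2}2-\sum_iq_i\delta_i-\sum_iq_i\ell_i .
\]
By~(\ref{eq.pi}), $\sum_i\pi_iH_i\geq L^2-\sum_jq_j\ell_j$.
The inequality in~(\ref{eq.r}) therefore gives
\[
\mathcal R(m)\geq L^2-\sum_jq_j\ell_j-\varepsilon L-\frac{L^2}2-L\zeta=\sum_iq_i\delta_i-\varepsilon L .
\]
We have $q_i\leq(\max h')\int x_i\,\D m$.
Lemma~\ref{lem} and Jensen's inequality then give $\delta_i\geq c_1q_i^2$, where $c_1>0$ depends only on $g$.
Since $\sum_iq_i^3\geq L^3/|I|^2$, we obtain
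\[
\mathcal R(m)\geq c_1L^3/|I|^2-\varepsilon L .
\]

For $\eta\geq0$, let $E_\eta$ be the closed set of states with at most $M$ coordinates above $\eta$.
Let $\mathcal M$ be the weakly compact set of invariant probability measures with $\mathcal R\leq0$.
By ergodic decomposition,
\[
m(E_0)\leq\sigma:=\frac{M^2\varepsilon}{c_1L^2}\qquad\text{for all }m\in\mathcal M .
\]
There is $\eta>0$ such that $m(E_\eta)\leq2\sigma$ for all $m\in\mathcal M$.
Otherwise choose $m_j\in\mathcal M$ with $m_j(E_{1/j})>2\sigma$.
A weak limit point would give mass at least $2\sigma$ to every $E_\eta$ with $\eta>0$, and hence to their intersection $E_0$.

Finally, let $m$ be a limit point of the empirical measures of an interior orbit.
It is invariant, and $r_i(m)$ is a limit point of $T^{-1}\ln[x_i(T)/x_i(0)]$.
So $r_i(m)\leq0$ for all $i$, and $m\in\mathcal M$.
As $E_\eta$ is closed, the visits to it have upper density at most $2\sigma$.
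\end{proof}

\section{Unconditional Defectors}

We now add the defector of Ref.~\cite{AP}, which invests nothing.
Its compartments stop growing once the cooperators are gone, so its yield depends on the founders.
Theorems~\ref{th.local}--\ref{th.many} do not apply while it is present.

Let $r=b/c$.
Inside a compartment, the number of defectors grows at the rate $b\bar a$ and their fraction at the rate $c\bar a$.
A compartment founded by $m$ cooperators, of any grades, and $n-m\geq1$ defectors therefore ends with $(n-m)[n/(n-m)]^r$ defectors.
Let $u=u_k<1$ be the total frequency of cooperators.
The mean output of defectors is the function $\ND(u)=(1-u)W(u)$ of Ref.~\cite{AP}, where
\[
W(u)=\sum_nnp_n\sum_{m=0}^{n-1}\binom{n-1}m u^m(1-u)^{n-1-m}\Bigl(\frac n{n-m}\Bigr)^r .
\]
The cycle is Eq.~(\ref{eq.map}) with $\ND(u)$ added to $Z$.
For $k=1$ and Poisson sizes this is the map of Ref.~\cite{AP}.
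That paper also truncates $\ND$ at the ceiling, which has no effect near the fixed points constructed below.

\begin{theorem}\label{th.defector}
Let the sizes be zero-truncated Poisson with parameter $\lambda$, and let $b/c\geq\nb/2$, with $b>c$.
For every $k\geq1$ there is a nonempty open set of yields $N_1>\dots>N_k$ for which the defector and all $k$ cooperative strategies coexist at a locally asymptotically stable fixed point.
\end{theorem}

\begin{proof}
Here $h'=\lambda$ and $\nb-p_1=\lambda$.
The function $W$ is smooth, with $W(0)=\nb$.
Bernoulli's inequality gives
\[
W'(0)=\sum_{n\geq2}p_n\,n(n-1)\Bigl[\Bigl(\frac n{n-1}\Bigr)^r-1\Bigr]>r(\nb-p_1)=r\lambda .
\]
Hence $\beta:=W'(0)/W(0)>\lambda/2$.

For small $\eta>0$, choose the decreasing yields $N_i=W(k\eta)/D((i-1)\eta,i\eta)$.
The state with $x_i=\eta$ for all $i\leq k$ is then fixed.
As $\eta\to0$ we have $N_i\to\nb/p_1$ and $\ND\to\nb$, so $\ND$ stays below every ceiling.
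In the coordinates $y_i=\ln[x_i/(1-u)]$ the cycle is
\[
y_i'=y_i+\ln N_i+\ln D_i-\ln W(u).
\]
Its linearization at the fixed point is $\mathrm{Id}+\eta\mathsf M+O(\eta^2)$, where
\[
\mathsf M_{ij}=\frac\lambda2\,\mathrm{sgn}(i-j)-\Bigl(\beta-\frac\lambda2\Bigr).
\]

Let $\mathsf Mv=\mu v$ with $v\neq0$, and put $\xi_i=v_1+\dots+v_i$.
The first part of $\mathsf M$ is antisymmetric, so
\[
\|v\|^2\re\mu=-(\beta-\lambda/2)|\xi_k|^2\leq0 .
\]
If $\re\mu=0$, then $\xi_k=0$, and the eigenvalue equation becomes $(\mu-\lambda/2)\xi_i=(\mu+\lambda/2)\xi_{i-1}$.
Since $\xi_0=0$, this gives $v=0$, a contradiction.
All eigenvalues of $\mathsf M$ thus have negative real part.
For small $\eta$, those of the linearization lie strictly inside the unit circle.
By the implicit function theorem, the fixed point and its stability persist for nearby yields.
\end{proof}

The defector acts here as a keystone species.
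If it is removed, the same cooperators in the same compartments fall under Theorem~\ref{th.exclusion}.

\section{Conclusions}

For strictly ranked strategies whose yield depends only on the winner, cycles of isolation and coalescence can maintain any number of strategies, provided the compartment sizes are diverse enough.
Among size laws with a Schwarzian derivative of constant sign, the geometric law separates the two regimes.
Below it, no choice of yields and no prescribed bounded fluctuation of them sustains a mixed pool from a set of initial states of positive measure.
Above it, finely graded yields give an uninvadable state with many strategies, and for $\omega\geq2$ every interior orbit converges to that state.
The mean yield there is close to $p_1N_1$, the best yield multiplied by the fraction of compartments with a single founder.

The criterion suggests an experiment with droplets loaded at random from the pool.
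With gamma-distributed volumes the founder law is negative binomial, and $\nu$ is the inverse squared coefficient of variation of the volumes.
If each occupied droplet is then grown under identical conditions, the model predicts a change of regime when that coefficient crosses one, at any mean loading.

The criterion also covers one form of the stepwise coalescence proposed in Ref.~\cite{AP}.
Suppose that compartments first fuse in random clusters with generating function $\tilde g$, and that each cluster again ends with the yield of its winner.
Then $g$ is replaced by $\tilde g\circ g$, whose Schwarzian derivative is $(\tilde S\circ g)\,g'^2+S$.
Steps of the same sign preserve that sign, so no finite number of Poisson steps escapes exclusion.

Several questions remain open.
When $S>0$ but $\omega\geq2$ fails, we have proved uniqueness, generic local stability and the bounds of Theorem~\ref{th.many}, but not convergence of all interior orbits.
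We have not treated laws for which $S$ changes sign, or laws that violate~(\ref{eq.assume}), such as equal sizes.
Finally, the strict ranking comes from letting competition finish before the compartments merge.
In related models, diversity is limited once the ranking is smoothed~\cite{Adler00}.
It would be useful to know how the number of coexisting strategies grows with a finite merging time.

\end{document}
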